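# SIGNED WEIGHTS AND THE SHARP RANGE OF STEP LENGTHS IN STOCHASTIC APPROXIMATION OF MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a regression function be $p\ge3$ times differentiable at a minimizer with positive definite Hessian. Consider a consistent Kiefer–Wolfowitz process with spans $cn^{-1/(2p)}$ and step lengths $an^{-\alpha}$. Its weighted means are known to be asymptotically normal at the minimax rate $n^{-(p-1)/(2p)}$ if $1/2+1/(2p)<\alpha<1$ and the gradient estimate is adapted to $p$. We show that explicit nonrandom weights of both signs give this rate, with a centered normal limit, for all $2/p\le\alpha<1$. No adaptation of the gradient estimate is needed: plain central differences and simultaneous perturbations are admitted. The errors are assumed to be martingale differences with bounded conditional moments of order $2p$ and smooth lower conditional moments; centered i.i.d. errors with $2p$ moments qualify. For nonrandom designs and $\alpha>1/2+1/(2p)$, weak dependence and an invariance principle suffice. The bound $2/p$ is sharp: for smaller $\alpha$, a nonrandom design and Gaussian errors, no estimator computed from the observations attains the rate for all such functions.

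**Key words.** stochastic approximation, Kiefer–Wolfowitz procedure, weighted averaging, extrapolation, step length, asymptotic normality

**AMS subject classifications.** Primary, 62L20; Secondary, 60F05, 62G20

## 1. Introduction.

A function $f:\mathbb R^d\to\mathbb R$ that can be observed only with random errors is commonly minimized by the iteration

$$X_{n+1}=X_n-a_nY_n,\tag{1.1}$$

where $Y_n$ is a difference quotient of span $c_n$ formed from observations near $X_n$ (Kiefer and Wolfowitz [10]). If $f$ is $p$ times differentiable at the minimizer $\vartheta$, the minimax rate for estimating $\vartheta$ is $n^{-(p-1)/(2p)}$ (Chen [4], Polyak and Tsybakov [16]). Fabian's differences of higher order [8] attain it with $c_n=cn^{-1/(2p)}$ and $a_n=a/n$, provided that $a$ is large enough in relation to the unknown Hessian.

Dippon and Renz [7, Theorem 3.2] removed this proviso by combining longer steps $a_n=an^{-\alpha}$ with the averaging idea of Ruppert [18] and Polyak (see [15]). For $p\ge3$ they proved asymptotic normality, at the minimax rate, of the means with weights proportional to $i^\delta$. Their theorem requires

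$$\tfrac12+\tfrac1{2p}<\alpha<1\tag{1.2}$$

and Fabian's gradient estimate with at least $2d\lfloor p/2\rfloor$ observations per step. For odd $p$ the limit is in general biased unless $2d$ further observations are taken in each step.

In this paper we keep the recursion and change the weights. We fit a constant and finitely many powers $i^{-\lambda}$ to the trajectory $X_1,\dots,X_n$ by weighted least squares, and call the fitted constant $\widehat X_n$. This is a weighted mean with nonrandom weights, some of them negative. If the process is consistent and the Hessian $A$ at $\vartheta$ is positive definite, we obtain

$$n^{\frac{p-1}{2p}}(\widehat X_n-\vartheta)\xrightarrow{\mathcal D}N\big(0,\ \kappa\,c^{-2}A^{-1}SA^{-1}\big)\quad(n\to\infty),$$

with an explicit constant $\kappa$ and the error covariance $S$ of the gradient estimate (Theorem 3.2). This improves the theorem of [7] for $p\ge3$ in three respects.

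First, (1.2) is replaced by $2/p\le\alpha<1$, so that the steps may decrease almost arbitrarily slowly when $p$ is large. For this we assume martingale difference errors with $2p$ bounded moments and smooth conditional moments. The new range is the final one. For $\alpha<2/p$, nonrandom designs and Gaussian errors, no function of the observations attains the minimax rate for all $f$ (Theorem 4.2). The means of [7] can lose the rate already below $1/2+1/(2p)$ (Proposition 4.1).

Second, the gradient estimate need not be adapted to $p$. The central differences of [10] and Spall's estimate with two observations [19], whose usual rate is $n^{-1/3}$, yield the minimax rate for every $p\ge 3$. For nonrandom designs and the range (1.2), this holds under the error assumptions of [7].

Third, the limit is always centered. With Fabian's design in the range (1.2), the bias disappears without additional observations, and the covariance is the smallest one occurring in [7, Theorem 3.2] for that design and span. In the other cases $\kappa$ may be larger (section 5).

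Since [7], Dippon [6] has reached the minimax rate with two observations per step, with and without averaging, by choosing random gradient estimates according to $p$. Mokkadem and Pelletier [13] treated the joint estimation of the location and size of the extremum. Nonasymptotic bounds with sharp dependence on $d$ are due to Akhavan et al. [1] and Zhang et al. [21]; for strongly convex $f$ they use steps of order $1/n$ and gradient estimates tailored to the smoothness. We know of no earlier central limit theorem at the minimax rate that allows $\sum a_n^2/c_n^2=\infty$, as happens for $\alpha\le1/2+1/(2p)$.

The cancellation of bias by signed weights is Richardson's idea. It has been applied to several runs with different step lengths by Dieuleveut, Durmus, and Bach [5] and by Pagès and Panloup [14], and along one run by Bach [2]. Closest to our weights are those of Lam, Zhang, and Zhang [11], who combine biased estimators with decreasing spans by means of two power laws. Our proof uses Poisson equations, a standard tool for time averages (see [12]). The use of higher moments to obtain consistency with slowly decreasing steps is also classical (see [3]). What has to be shown here is that, up to the order of the minimax rate, the whole systematic error of the trajectory is a sum of powers whose exponents do not depend on $f$.

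## 2. Notations.

The transpose of $x$ is $x^*$, its coordinates are $x^{(i)}$, and $Hf$ is the Hessian of $f$. For a multi-index $\beta$ we use $|\beta|$, $x^\beta$, and $\partial^\beta$ as usual. Throughout, $p\ge3$ is an integer, $a,c>0$, $0<\alpha<1$, and

$$\gamma=\frac1{2p},\qquad\rho=\frac12-\gamma=(p-1)\gamma,\qquad\sigma=\frac\alpha2-\gamma,$$

$$a_n=an^{-\alpha},\qquad c_n=cn^{-\gamma},\qquad s_n=n^{-\sigma}.$$

Thus $n^{-\rho}$ is the minimax rate, and $s_n$ is a constant multiple of $\sqrt{a_n}/c_n$. We have $\sigma<\rho$, and $\alpha\ge2/p$ is equivalent to $\sigma\ge\gamma$.

A *power sum* is a finite sum $\sum_\lambda b_\lambda n^{-\lambda}$ with nonrandom coefficients; the $\lambda$ are its exponents. The letter $C$ denotes constants. By $\varepsilon(\cdot)$ we denote bounded nondecreasing nonrandom functions with $\varepsilon(t)\to0$ as $t\to0$. Both may change from line to line. Given a filtration $(\mathcal F_n)$, we write $E_n=E(\,\cdot\mid\mathcal F_n)$.

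## 3. A Kiefer–Wolfowitz procedure with signed weights.

We run (1.1) with

$$Y_n=c_n^{-1}\sum_{j=1}^q v_{n,j}\{f(X_n+c_nu_{n,j})-V_{n,j}\},\qquad W_n:=\sum_{j=1}^q v_{n,j}V_{n,j}.\tag{3.1}$$

Here the $V_{n,j}$ are the observation errors, and the vectors $u_{n,j},v_{n,j}\in\mathbb R^d$ form the *design* of step $n$. We assume that $f$ is measurable, that $X_n$ is $\mathcal F_n$-measurable, and that the design and errors of step $n$ are $\mathcal F_{n+1}$-measurable.

**(A)** The design of step $n$ is independent of $\mathcal F_n$ and is distributed as a fixed bounded family $(u_j,v_j)_{j\le q}$ with $\sum_jv_j=0$ and $E\sum_jv_ju_j^*=I$.

Let $J$ be the set of those $k\in\{1,\dots,p-1\}$ for which the tensor $E\sum_jv_j\otimes u_j^{\otimes(k+1)}$ is not zero. For central differences and for Spall's estimate, $J$ consists of even numbers. For Fabian's design with $2md$ observations, its elements are even and at least $2m$. In particular, $J\subset\{p-1\}$ under condition (C1) of [7], where $2m=p-1$, and $J=\emptyset$ under condition (C2) of [7], where $2m\ge p$. One-sided differences also satisfy (A).

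**(B)** $f$ is continuously differentiable near $\vartheta$, and there is a polynomial $T$ of degree at most $p$ with
$$\nabla f(x)=\nabla T(x-\vartheta)+o(\|x-\vartheta\|^{p-1})\quad(x\to\vartheta).$$
Moreover $\nabla T(0)=0$, and $A:=HT(0)$ is positive definite.

For $p\ge3$ this follows from the assumptions of [7, Theorem 3.2]. It does not require second derivatives away from $\vartheta$.

Two kinds of errors are considered. The first condition is implied by the error assumptions of [7, Theorem 3.2].

**(D)** The design is nonrandom, and $\|EW_mW_n^*\|\le\varphi_{|n-m|}$ with $\sum_l\varphi_l<\infty$. The finite-dimensional distributions of $(n^{-1/2}\sum_{i\le nt}W_i)_{t\in[0,1]}$ converge to those of a centered Brownian motion $B$ with $\operatorname{Cov}B(1)=S$.

The second condition, (M), has two parts.

**(M1)** $E_nW_n=0$ and $E_n\|W_n\|^{2p}\le C$.

**(M2)** For $2\le|\beta|\le p-1$ there are polynomials $\pi_\beta$ such that
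$$|E_n(c_nY_n)^\beta-\pi_\beta(X_n-\vartheta,c_n)|\le\varepsilon(t_n)\,t_n^{p-3}$$
whenever $t_n:=\|X_n-\vartheta\|+c_n$ is below a fixed positive number.

Under (M), $S$ is the matrix formed by the values $\pi_\beta(0,0)$, $|\beta|=2$.

Given (A) and (B), condition (M) holds in the usual regression model. Suppose that, given $\mathcal F_n$ and the design, the errors of step $n$ are independent and centered, with bounded moments of order $2p$. Suppose also that, for $2\le l\le p-1$, the $l$th moment of an error at the point $x$ is a function $\mu_l(x)$ having a Taylor expansion of order $p-3$ at $\vartheta$. Integrating out the errors turns $(c_nY_n)^\beta$ into a polynomial in the $v_{n,j}$ and the values of $f$ and $\mu_l$ at the observation points. Inserting the Taylor expansions and averaging over the design gives (M2), with $S=\mu_2(\vartheta)E\sum_jv_jv_j^*$. This includes centered i.i.d. errors with $2p$ moments that are independent of the designs.

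We now define the mean, for $2/p\le\alpha<1$. Put

$$\mathcal E=\{j\gamma+2k\sigma+l(1-\alpha):j,k,l\in\mathbb N_0\},$$

$$\mathcal E_J=\{(j_1+\dots+j_t)\gamma+l(1-\alpha):t\ge1,\ j_1,\dots,j_t\in J,\ l\in\mathbb N_0\},$$

$$\Lambda=\big(\mathcal E_J\cup(2\sigma+\mathcal E)\big)\cap(0,\rho].\tag{3.2}$$

The set $\Lambda$ is finite and depends only on $p$, $\alpha$, and the design. For $n>\#\Lambda$, let $\widehat X_n$ be the value of $x$ obtained when

$$\sum_{i=1}^ni^{-2\gamma}\Big\|X_i-x-\sum_{\lambda\in\Lambda}y_\lambda i^{-\lambda}\Big\|^2$$

is minimized over $x,y_\lambda\in\mathbb R^d$. Equivalently, $\widehat X_n=\sum_{i\le n}w_{n,i}X_i$, where $i\mapsto w_{n,i}$ is the unique linear combination of the powers $i^{-2\gamma-\lambda}$, $\lambda\in\Lambda\cup\{0\}$, with

$$\sum_{i=1}^nw_{n,i}=1,\qquad\sum_{i=1}^nw_{n,i}\,i^{-\lambda}=0\quad(\lambda\in\Lambda).\tag{3.3}$$

As in [7], the central limit theorem presupposes consistency. The following proposition provides it in the whole range of step lengths.

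**PROPOSITION 3.1.** *Let $2/p\le\alpha<1$, and assume (A), (B), and (M1). Let $f$ be bounded from below, with a Lipschitz continuous gradient on $\mathbb R^d$, and let $\inf_{\|x-\vartheta\|\ge\eta}\|\nabla f(x)\|>0$ for every $\eta>0$. Then $X_n\to\vartheta$ a.s.*

**THEOREM 3.2.** *For recursion (1.1) with gradient estimate (3.1), assume (A), (B), and $X_n\to\vartheta$ a.s. Suppose that either*

(i) *(M) holds and $2/p\le\alpha<1$, or*

(ii) *(D) holds and $1/2+1/(2p)<\alpha<1$.*

*Then*

$$n^{\rho}(\widehat X_n-\vartheta)\xrightarrow{\mathcal D}N\big(0,\ \kappa\,c^{-2}A^{-1}SA^{-1}\big)\quad(n\to\infty),$$

*where*

$$\kappa=\frac{p-1}{p}\prod_{\lambda\in\Lambda}\Big(\frac{2\rho-\lambda}{\lambda}\Big)^2.\tag{3.4}$$

**REMARK 3.3.** In the range (1.2) we have $2\sigma>\rho$, so only $\mathcal E_J$ contributes to $\Lambda$. Under condition (C2) of [7], $\Lambda$ is then empty, and we recover [7, Theorem 3.2] with its variance-minimizing choice $\delta=-1/p$. Under condition (C1) of [7], $\Lambda\subset\{\rho\}$. For $\Lambda=\{\rho\}$ the weights are proportional to

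$$i^{-1/p}-\frac{\sum_{l\le n}l^{-(p+1)/(2p)}}{\sum_{l\le n}l^{-1}}\;i^{-(p+1)/(2p)}.$$

The factor belonging to $\lambda=\rho$ in (3.4) equals one. Hence the bias is removed while $\kappa=(p-1)/p$ is retained.

## 4. The limits of the admissible step lengths.

The lower bound in (1.2) reflects a real defect of the positive power weights. Let $\widetilde X_{n,\delta}=\sum_{i\le n}i^\delta X_i/\sum_{i\le n}i^\delta$.

**PROPOSITION 4.1.** *Under the assumptions of Theorem 3.2(i), let $d=1$, $J=\emptyset$, and $\alpha<1/2+1/(2p)$. Then $2\sigma<\rho$, and for every $\delta>-(p+1)/(2p)$,*

$$n^{2\sigma}(\widetilde X_{n,\delta}-\vartheta)\xrightarrow{P}-\frac{1+\delta}{1+\delta-2\sigma}\cdot\frac{a\,S\,T'''(0)}{4c^2A^2}.$$

Thus these means miss the minimax rate whenever $ST'''(0)\ne0$. Below $\alpha=2/p$ the obstacle is of a different kind. The iterates are then spread over a region much wider than the span, and too few observations fall close to $\vartheta$.

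**THEOREM 4.2.** *Let $0<\alpha<2/p$. Let the design be nonrandom and satisfy (A), let $X_1$ be fixed, and let the $V_{n,j}$ be independent standard normal. Put*

$$\rho_0=\frac{(p-1)(1+\sigma)}{2p+1},\qquad\text{so that }\rho_0<\rho.$$

*For each $n$, let $\hat\vartheta_n$ be any measurable function of the observations made in the first $n$ steps. Then for every $\rho'>\rho_0$ there is an $f\in C^p(\mathbb R^d)$ with $\frac12I\le Hf\le\frac32I$ such that $n^{\rho'}(\hat\vartheta_n-\vartheta)$ is not bounded in probability, $\vartheta$ being the minimizer of $f$.*

These functions satisfy the conditions on $f$ in Proposition 3.1 and Theorem 3.2. So in the setting of Theorem 4.2, and among all $\alpha\in(0,1)$, the observations allow the rate $n^{-\rho}$ for every such $f$ if and only if $\alpha\ge2/p$. Whenever they do, a nonrandom weighted mean of the iterates attains it.

## 5. Comparison with earlier procedures and further comments.

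Consider Fabian's design under condition (C1) of [7], with a nonzero bias vector $b$ as defined there. Section 5 of [7] points out that averaging does not minimize the second moment of the limit law in this case. It suggests optimizing instead over matrix step lengths $M/n$, for which this moment is

$$c^{2p-2}\|K^{-1}Mb\|^2+c^{-2}\operatorname{tr}Z.$$

Here $K=MA-\rho I$ has its spectrum in the open right half plane, and $KZ+ZK^*=MSM^*$. With $\Sigma=A^{-1}SA^{-1}$ one checks that

$$K(Z-2\rho\Sigma)+(Z-2\rho\Sigma)K^*=(K-\rho I)\Sigma(K-\rho I)^*\ge0.$$

Hence $Z\ge2\rho\Sigma$ (compare Wei [20]). Since $M$ is invertible, the bias term is positive. By Remark 3.3, the limit law of $\widehat X_n$ in the range (1.2) has second moment $2\rho c^{-2}\operatorname{tr}\Sigma$. For every $c$ this is strictly smaller than the value for any admissible $M$, and it is achieved without estimating $A$, $S$, or $b$.

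For central differences or Spall's estimate, (3.2) and (3.4) give the following values.

| $p$ | $\alpha$ | rate | $\Lambda$ | $\kappa$ |
|---|---|---|---|---|
| 3 | $[2/3,1)$ | $n^{-1/3}$ | $\{1/3\}$ | $2/3$ |
| 5 | $(3/5,4/5)$ | $n^{-2/5}$ | $\{1/5,2/5\}$ | $36/5$ |
| 5 | $2/5$ | $n^{-2/5}$ | $\{1/5,3/10,2/5\}$ | $20$ |

Each exponent below $\rho$ increases $\kappa$, which can therefore be large. The weights minimize $\sum_iw_{n,i}^2i^{2\gamma}$ subject to (3.3), but we do not claim that every exponent in $\Lambda$ is needed. If $\rho\in\Lambda$, the variance factor approaches its limit only logarithmically. Like the theorem of [7], Theorem 3.2 is a statement for fixed $f$ and known $p$. The case $p=2$ of [7] is not treated here.

The estimator can be computed online. It suffices to update the $\#\Lambda+1$ sums $\sum_{i\le n}i^{-2\gamma-\lambda}X_i$ and a nonrandom Gram matrix.

## 6. Proofs.

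We repeatedly use the following form of Chung's lemma. Let $y_n\ge0$, $\eta>0$, and $t\in\mathbb R$. Then

$$y_{n+1}\le(1-\eta a_n)y_n+Ca_nn^{-t}\ \text{ for large }n\quad\Longrightarrow\quad y_n=O(n^{-t}).\tag{6.1}$$

This follows by induction, because $(n+1)^{-t}=n^{-t}(1+o(a_n))$.

*Proof of Proposition 3.1.* Let $L$ be a Lipschitz constant of $\nabla f$ and put $F=f-\inf f$. Then $\|\nabla f\|^2\le2LF$. Every minimizing sequence therefore converges to $\vartheta$, and $F(\vartheta)=0$. By (B) and the lower bound on the gradient, $\|\nabla f\|^2\ge\eta\min\{F,1\}$ for some $\eta>0$.

Write $F_n=F(X_n)$, $G_n=\|\nabla f(X_n)\|$, $\Delta_n=-a_nY_n$, and $h_n^2=a_nG_n^2+c_n^2$. By (A), (M1), and Lipschitz continuity,

$$\|E_nY_n-\nabla f(X_n)\|\le Cc_n,\qquad\|Y_n\|\le C(G_n+c_n)+\|W_n\|/c_n.$$

As $\sqrt{a_n}\le Cc_n^2$, it follows that $(E_n\|\Delta_n\|^{2p})^{1/(2p)}\le C\sqrt{a_n}\,h_n$.

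We have $0\le F_{n+1}\le F_n+D_n$ with $D_n=\langle\nabla f(X_n),\Delta_n\rangle+\frac L2\|\Delta_n\|^2$. For large $n$,

$$E_nD_n\le-\tfrac12a_nG_n^2+Ca_nc_n^2,\qquad(E_n|D_n|^p)^{1/p}\le C\sqrt{a_n}\,h_n(F_n+c_n^2)^{1/2}.$$

Use $(F+D)^p\le F^p+pF^{p-1}D+C(F^{p-2}D^2+|D|^p)$ and $h_n^2\le C(F_n+c_n^2)$ to obtain

$$E_nF_{n+1}^p\le F_n^p-\tfrac p2a_nF_n^{p-1}G_n^2+Ca_nh_n^2(F_n+c_n^2)^{p-1}.$$

Since $c_n^{2p-2}G_n^2\le C(c_n^2F_n^{p-1}+c_n^{2p})$, this gives, for large $n$,

$$E_nF_{n+1}^p\le F_n^p-a_nF_n^{p-1}(G_n^2-Cc_n^2)+Ca_nc_n^{2p}.$$

If $G_n^2<2Cc_n^2$ and $n$ is large, then $F_n$ is at most a constant times $c_n^2$. Consequently

$$E_nF_{n+1}^p\le F_n^p-\tfrac12a_nF_n^{p-1}G_n^2+Ca_nc_n^{2p}.$$

The last term is a multiple of $n^{-1-\alpha}$ and is summable. By the almost-supermartingale theorem of Robbins and Siegmund [17], $F_n$ converges and $\sum a_nF_n^{p-1}\min\{F_n,1\}<\infty$ a.s. Since $\sum a_n=\infty$, we get $F_n\to0$. Hence $G_n\to0$ and $X_n\to\vartheta$ a.s. ∎

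*Proof of Theorem 3.2.* By (3.3) we may assume $\vartheta=0$. In both cases $\sigma\ge\gamma$, so $s_n\le Cc_n$. We derive the representation (7.1) required by Lemma 7.1.

*First step: Removal of the deterministic drift.* For small $\|x\|+h$, $h>0$, put

$$g(x,h)=h^{-1}E\sum_jv_jf(x+hu_j)=E\sum_jv_j\int_0^1\langle\nabla f(x+thu_j),u_j\rangle\,dt.$$

Let $\bar g$ be defined in the same way with $T$ in place of $f$. By (A) and (B) there are polynomial maps $g_j$ such that

$$\bar g(x,h)=\nabla T(x)+\sum_{j\in J}h^jg_j(x),\qquad g(x,h)=\bar g(x,h)+o\big((\|x\|+h)^{p-1}\big).$$

We construct a power sum $m_n$ with exponents in $\mathcal E_J\cap(0,\rho]$ such that $d_n:=(m_{n+1}-m_n)/a_n$ satisfies

$$\bar g(m_n,c_n)+d_n=O(n^{-\rho-\eta})\quad\text{for some }\eta>0.\tag{6.2}$$

The set $\mathcal E_J$ is closed under addition and under adding $1-\alpha$. So for any power sum $m_n$ with exponents in $\mathcal E_J$, the left side of (6.2) is another such power sum plus $O(n^{\alpha-2})$. Adding $yn^{-\lambda}$ to $m_n$ changes that power sum by $Ay\,n^{-\lambda}$ and by powers with larger exponents. Starting from $m_n=0$, we can therefore cancel the finitely many exponents up to $\rho$ in increasing order. This proves (6.2). Note that $m_n=O(c_n)$.

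Put $Z_n=X_n-m_n$, $R_n=\|Z_n\|+c_n$, and

$$B_n(z)=\bar g(m_n+z,c_n)-\bar g(m_n,c_n)-Az.$$

Then $Z_{n+1}-Z_n=-a_n(Y_n+d_n)$, and for small $R_n$,

$$g(X_n,c_n)+d_n=AZ_n+B_n(Z_n)+r_n,\qquad\|r_n\|\le\varepsilon(R_n)R_n^{p-1}.\tag{6.3}$$

By a *term* we mean a function $n^{-\mu}P(z)$, where $\mu\in\mathcal E$ and $P$ is a homogeneous polynomial of some degree $k\ge0$. We call $\mu$ its exponent, $k$ its degree, and $\mu+k\sigma$ its *order*. The components of $B_n$ are finite sums of terms of degree at least one. Those of degree one have exponent at least $\gamma$. Hence all of them have order at least $\sigma+\gamma$.

Let $\ell$ be the smallest eigenvalue of $A$. Choose $\eta_0>0$ small and $N$ large. For $n\ge N$ and $\|Z_n\|\le\eta_0$, all local expansions then apply, $a_n\|A\|\le1$, and

$$\|B_n(Z_n)+r_n\|\le\tfrac\ell2\|Z_n\|+Cn^{-\rho}.\tag{6.4}$$

Let $\tau=\inf\{n\ge N:\|Z_n\|>\eta_0\}$, $I_n=1_{[\tau>n]}$, and $\Omega_N=[\tau=\infty]$. By consistency, $P(\Omega_N)\to1$ as $N\to\infty$. From now on $N$ is fixed and $n\ge N$.

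*Second step: Moment bounds in case* (i). Let $\Delta_n=Z_{n+1}-Z_n$. On $[\tau>n]$ we have

$$E_nY_n=g(X_n,c_n),\qquad\|Y_n+W_n/c_n\|\le C.$$

Thus, for $2\le j\le2p$,

$$E_n\|\Delta_n\|^j\le C(a_n/c_n)^j\le Ca_ns_n^j.\tag{6.5}$$

By (6.3), (6.4), and $n^{-\rho}\le s_n$,

$$\langle Z_n,E_n\Delta_n\rangle\le-a_n\big(\tfrac\ell2\|Z_n\|^2-Cs_n\|Z_n\|\big).$$

Insert these bounds into

$$\|z+\Delta\|^{2p}\le\|z\|^{2p}+2p\|z\|^{2p-2}\langle z,\Delta\rangle+C\big(\|z\|^{2p-2}\|\Delta\|^2+\|\Delta\|^{2p}\big).$$

Young's inequality yields, on $[\tau>n]$,

$$E_n\|Z_{n+1}\|^{2p}\le(1-\ell a_n)\|Z_n\|^{2p}+Ca_ns_n^{2p}.$$

Since $I_{n+1}\le I_n$, (6.1) gives

$$E\big(I_n\|Z_n\|^{2p}\big)+E\big(I_n\|Z_{n+1}\|^{2p}\big)=O(s_n^{2p}).\tag{6.6}$$

Call a sequence $(\xi_n)$ *negligible* if $E(I_n\|\xi_n\|)=o(n^{-\rho})$. Every term of order greater than $\rho$, evaluated at $Z_n$, is negligible. For degrees up to $2p$ this follows from (6.6). For higher degrees use $\|Z_n\|\le\eta_0$ and $2p\sigma\ge1$.

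Furthermore, if $k,t\ge0$ and $k+t<2p$, then

$$E\big(I_n\|Z_n\|^k\varepsilon(R_n)R_n^t\big)=o(s_n^kc_n^t).\tag{6.7}$$

Indeed, $I_n(\|Z_n\|/s_n)^k(R_n/c_n)^t$ is uniformly integrable by (6.6), while $I_n\varepsilon(R_n)$ is bounded and tends to zero in probability.

*Third step: A Poisson equation in case* (i). Let $\phi_n(z)=n^{-\mu}P(z)$ be a term of degree $k\ge1$ and order $w\le\rho$. Then $k\le\rho/\sigma\le p-1$.

The operator $Q\mapsto\langle\nabla Q(z),Az\rangle$ is invertible on the homogeneous polynomials of degree $k$. In an eigenbasis of $A$ it multiplies each monomial by a sum of $k$ positive eigenvalues. Let $Q$ be the preimage of $P$, and put $\Phi_n(z)=a_n^{-1}n^{-\mu}Q(z)$. We claim that on $[\tau>n]$,

$$\phi_n(Z_n)=\Phi_n(Z_n)-E_n\Phi_{n+1}(Z_{n+1})+\sum\phi_n'(Z_n)+\xi_n,\tag{6.8}$$

where $(\xi_n)$ is negligible and the finitely many terms $\phi'$ have the following properties:

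(a) Each has order greater than $w$, or has order $w$ and degree $k-2$.

(b) Each one of degree zero has its exponent in $2\sigma+\mathcal E$.

Taylor's formula for the polynomial $Q$ and (6.3) give

$$
\begin{aligned}
E_n\Phi_n(Z_{n+1})-\Phi_n(Z_n)={}&-\phi_n(Z_n)-n^{-\mu}\langle\nabla Q(Z_n),B_n(Z_n)+r_n\rangle\\
&+\sum_{2\le|\beta|\le k}\frac{(-1)^{|\beta|}}{\beta!}\,n^{-\mu}\frac{a_n^{|\beta|-1}}{c_n^{|\beta|}}\,\partial^\beta Q(Z_n)\,E_n(c_nY_n+c_nd_n)^\beta.
\end{aligned}\tag{6.9}
$$

The contribution of $B_n$ consists of terms of degree at least $k$ and order at least $w+\gamma$. The contribution of $r_n$ is negligible by (6.7), since $c_n^{p-1}$ is a multiple of $n^{-\rho}$.

Now fix $\beta$ in the sum and put $j=|\beta|$. The factor $a_n^{j-1}c_n^{-j}$ is a multiple of

$$n^{-2(j-1)\sigma-(j-2)\gamma}.$$

Hence $n^{-\mu}a_n^{j-1}c_n^{-j}\partial^\beta Q$ is a term with exponent in $2\sigma+\mathcal E$, degree $k-j$, and order $w+(j-2)(\sigma+\gamma)$.

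By (6.2), $d_n$ is a power sum with exponents in $\mathcal E$, up to $o(c_n^{p-1})$. Expand $(c_nY_n+c_nd_n)^\beta$ by the binomial theorem. Apply (M2) to the moments of $c_nY_n$ of order at least two and (6.3) to its first moments, and substitute $X_n=m_n+Z_n$. It follows that $E_n(c_nY_n+c_nd_n)^\beta$ is a finite sum of terms evaluated at $Z_n$, plus an error bounded by $\varepsilon(R_n)R_n^{p-3}$.

The resulting products of terms satisfy (a) and (b). The order remains $w$ only if $j=2$ and the second factor is a constant. By (6.7), the error contributes $o(n^{-w}c_n^{p-3})$ in mean. This is $o(n^{-\rho})$, because $k\ge2$ implies $w\ge2\sigma\ge2\gamma$.

It remains to pass from $\Phi_n$ to $\Phi_{n+1}=(1+1/n)^{\alpha-\mu}\Phi_n$. On $[\tau>n]$ the right side of (6.9) is bounded and $\Phi_n(Z_n)=O(n^\alpha)$. Therefore

$$E_n\Phi_{n+1}(Z_{n+1})=E_n\Phi_n(Z_{n+1})+\frac{\alpha-\mu}{n}\Phi_n(Z_n)+O(1/n).$$

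The middle expression is a term of degree $k$ and order $w+1-\alpha$, and $O(1/n)$ is negligible. This proves (6.8).

Apply (6.8) to the coordinate functions $\phi(z)=z^{(i)}$, for which $Q(z)=(A^{-1}z)^{(i)}$. Apply it again to each new term of positive degree and order at most $\rho$, and so on. Only finitely many orders up to $\rho$ are possible, so by (a) the process terminates. The terms produced in the first round have order greater than $\sigma$, and hence so do all later ones. We arrive at

$$Z_n=b_n+\Psi_n(Z_n)-E_n\Psi_{n+1}(Z_{n+1})+\xi_n\quad\text{on }[\tau>n].\tag{6.10}$$

Here $(\xi_n)$ is negligible, and by (b), $b_n$ is a power sum with exponents in $(2\sigma+\mathcal E)\cap(0,\rho]$. Moreover

$$\Psi_n(z)=a_n^{-1}\big(A^{-1}z+\Psi_n'(z)\big),$$

where the components of $\Psi_n'$ are finite sums of terms with degrees between $1$ and $p-1$ and orders greater than $\sigma$.

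Put $H_n=\Psi_n(Z_n)$. By (6.6),

$$E(I_n\|H_n\|)=O(s_n/a_n)=O(n^{\alpha/2+\gamma})=o(n^{1/2+\gamma}).$$

Define $M_n=0$ on $[\tau\le n]$, and on $[\tau>n]$ define $M_n$ by

$$H_{n+1}-E_nH_{n+1}=c_n^{-1}(A^{-1}W_n+M_n).$$

Then $(M_n)$ is a martingale difference sequence. We check that $E\|M_n\|^2\to0$.

The part $a_{n+1}^{-1}A^{-1}z$ of $\Psi_{n+1}$ contributes $(a_n/a_{n+1})A^{-1}(W_n/c_n+O(1))$ to $H_{n+1}-E_nH_{n+1}$. For a term $n^{-\mu}P(z)$ of $\Psi_n'$ with degree $k$ and order $w$, Hölder's inequality, (6.5), and (6.6) give

$$\big(E\,I_n|P(Z_{n+1})-P(Z_n)|^2\big)^{1/2}\le Cs_n^{k-1}a_n/c_n.$$

Its contribution to $M_n$ thus has $L^2$-norm $O(n^{-(w-\sigma)})=o(1)$, as required.

Adding $m_n$ to (6.10) now yields (7.1) on $\Omega_N$. Finally, $c_nY_n=-W_n+O(c_n)$ near $\vartheta$, so (M) and consistency imply $E_nW_nW_n^*\to S$ a.s. Lemma 7.1 proves case (i).

*Fourth step: Case* (ii). Condition (D) implies, for nonrandom matrices $K_i$,

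$$E\Big\|\sum_iK_iW_i\Big\|^2\le C\sum_i\|K_i\|^2.\tag{6.11}$$

Let $U_N=0$ and $U_{n+1}=(I-a_nA)U_n+a_nW_n/c_n$. By (6.11), $E\|U_n\|^2\le Cy_n$, where $y_N=0$ and $y_{n+1}=(1-\ell a_n)^2y_n+a_n^2/c_n^2$. So $E\|U_n\|^2=O(s_n^2)$ by (6.1).

Since the design is nonrandom, $Y_n=g(X_n,c_n)-W_n/c_n$. On $\Omega_N$, (6.3) and (6.4) give

$$\|Z_{n+1}-U_{n+1}\|\le(1-\tfrac\ell2a_n)\|Z_n-U_n\|+Ca_n(\|U_n\|+n^{-\rho}).$$

Taking $L^2$-norms on $\Omega_N$ and using (6.1), we obtain $E(1_{\Omega_N}\|Z_n\|^2)=O(s_n^2)$.

Let $A_n$ be the Jacobian of $\bar g(\cdot,c_n)$ at $m_n$. Then $A_n-A$ is a power sum with positive exponents. For large $n$, and we may assume for $n\ge N$, the matrix $A_n$ is invertible. Also $A_n^{-1}\to A^{-1}$ and $A_{n+1}^{-1}-A_n^{-1}=O(1/n)$. On $\Omega_N$, (6.3) can be written as

$$g(X_n,c_n)+d_n=A_nZ_n+r_n',\qquad\|r_n'\|\le C\|Z_n\|^2+o(n^{-\rho}),$$

with a nonrandom $o$-term. For the bound on $r_n$, distinguish between $\|Z_n\|\le c_n$ and $\|Z_n\|>c_n$. Solving the recursion for $Z_n$, we get (7.1) with the power sum $m_n$ and

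$$H_n=a_n^{-1}A_n^{-1}Z_n,\qquad M_n=(A_n^{-1}-A^{-1})W_n,$$

$$\xi_n=(a_{n+1}^{-1}A_{n+1}^{-1}-a_n^{-1}A_n^{-1})Z_{n+1}-A_n^{-1}r_n'.$$

The sequence $(H_n)$ obeys the same bound as before, and $(M_n)$ is controlled by (6.11). Lastly,

$$E(1_{\Omega_N}\|\xi_n\|)=O(n^{\alpha-1-\sigma})+O(n^{-2\sigma})+o(n^{-\rho})=o(n^{-\rho}),$$

because $1/2+\gamma<\alpha<1$. Lemma 7.1 completes the proof. ∎

*Proof of Proposition 4.1.* Let $\vartheta=0$. Since $J=\emptyset$, we have $m_n=0$, and all exponents in (7.1) are at least $2\sigma$.

The weights of $\widetilde X_{n,\delta}$ have the form (7.3), with $\omega_n(t)=(1+\delta+o(1))t^{\delta+1/2+\gamma}$. The exponent of $t$ is positive. So the estimates in the second part of the proof of Lemma 7.1 apply and give

$$\widetilde X_{n,\delta}=\sum_{\lambda\in\Lambda}b_\lambda\Big(\frac{1+\delta}{1+\delta-\lambda}+o(1)\Big)n^{-\lambda}+O_P(n^{-\rho}).$$

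Here we used $\lambda\le\rho<1+\delta$.

By (6.9), a term of degree zero and exponent $2\sigma$ can arise only from a term of degree two and exponent zero. The only such term is $-T'''(0)z^2/(2A)$, produced in the first round. For $P(z)=z^2$ we have $Q(z)=z^2/(2A)$, and the constant generated in (6.9) is $a_nS/(2Ac_n^2)$. Therefore $b_{2\sigma}=-aST'''(0)/(4c^2A^2)$. ∎

*Proof of Theorem 4.2.* Since $\sigma<\gamma$ and $(2p+1)\gamma=1+\gamma$, we have $\rho_0<\rho$. Choose $\nu$ with

$$\frac{1+\sigma}{2p+1}<\nu<\gamma,\qquad(p-1)\nu<\rho'.$$

Let $\mathcal C$ be the class of functions in the statement. Write $P_f^n$ for the law of the observations of the first $n$ steps.

*First step: The iterates do not concentrate.* We show that, for $f\in\mathcal C$ and all large $i$,

$$P_f(\|X_i-x\|\le t)\le Ct/s_i\qquad(x\in\mathbb R^d,\ t>0).\tag{6.12}$$

The Jacobian of $g(\cdot,h)$ is bounded uniformly in $h$, because $\|Hf\|\le3/2$. Let $k=\lfloor\eta/a_i\rfloor$, with a small fixed $\eta>0$. For large $i$ we have $1\le k\le i/2$. Products of the Jacobians of the maps $x\mapsto x-a_lg(x,c_l)$ over subintervals of $i-k\le l<i$ are then within $C\eta$ of $I$.

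Put $\bar v=(\sum_j(v_j^{(1)})^2)^{1/2}$, which is positive by (A). In the space of errors $(V_{l,j})_{l<i}$, consider the unit vector with entries $k^{-1/2}v_j^{(1)}/\bar v$ for $i-k\le l<i$, and zero entries otherwise. In this direction each $W_l$, $i-k\le l<i$, has derivative $k^{-1/2}y$, where $y=\sum_jv_jv_j^{(1)}/\bar v$ and $y^{(1)}=\bar v$. For small $\eta$, the derivative of $X_i^{(1)}$ in this direction is therefore everywhere at least

$$\frac{\bar v}{2\sqrt k}\sum_{l=i-k}^{i-1}\frac{a_l}{c_l}\ge\frac{s_i}{C}.$$

The component of the errors in this direction is standard normal and independent of the orthogonal components. Conditioning on the latter proves (6.12).

*Second step: Moving the minimizer.* Let $\chi$ be smooth, supported in the unit ball, and equal to $y^{(1)}$ for $y$ near $0$. Suppose that $f\in\mathcal C$ equals $\frac12\|x-x_0\|^2$ plus a constant near $x_0$. For fixed $\eta>0$ and $r=n^{-\nu}$ put

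$$f^{[n]}(x)=f(x)-\eta r^p\chi\big((x-x_0)/r\big).$$

The derivatives of the perturbation up to order $p$ are bounded by $C\eta$. For large $n$, the function $f^{[n]}$ has the same local quadratic form as $f$ around the new point $x_0+\eta r^{p-1}e_1$, where $e_1$ is the first unit vector.

By the chain rule for the Kullback–Leibler divergence and (6.12),

$$
\begin{aligned}
\mathrm{KL}(P_f^n,P_{f^{[n]}}^n)&=\frac12\sum_{i\le n}\sum_jE_f\,(f-f^{[n]})^2(X_i+c_iu_j)\\
&\le Cr^{2p}\Big(1+\sum_{i\le n}(r+c_i)i^{\sigma}\Big)\le Cr^{2p+1}n^{1+\sigma}\longrightarrow0.
\end{aligned}\tag{6.13}
$$

*Third step: Condensation to a single function.* We use the classical gliding hump argument. Suppose that $n^{\rho'}(\hat\vartheta_n-\vartheta)$ is bounded in probability for every $f\in\mathcal C$. Let $f_1(x)=\frac12\|x\|^2$, $x_1=0$, $n_0=1$, and $\eta_l=\eta2^{-l}$. Take $\eta$ so small that all functions constructed below, and their limit, satisfy the Hessian bounds.

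Given $f_l$ with minimizer $x_l$, apply the second step with $\eta_l$, and put $t_{l,n}=\eta_ln^{-(p-1)\nu}$. Since $n^{\rho'}t_{l,n}\to\infty$,

$$P_{f_l}(\|\hat\vartheta_n-x_l\|>t_{l,n}/2)\to0\quad(n\to\infty).$$

By (6.13) and Pinsker's inequality, the same holds with $f_l^{[n]}$ in place of $f_l$. Hence we can choose $n_l>n_{l-1}$ so large that $f_{l+1}:=f_l^{[n_l]}$ and $t_l:=t_{l,n_l}$ satisfy

$$P_{f_{l+1}}(\|\hat\vartheta_{n_l}-x_l\|>t_l/2)\le1/l,\qquad n_l^{\rho'}t_l\ge l,\qquad\|f_{l+1}-f_l\|_\infty\le2^{-l}/n_{l-1}.$$

The minimizer of $f_{l+1}$ is $x_{l+1}=x_l+t_le_1$.

The differences $f_l-f_1$ converge uniformly together with their derivatives up to order $p$. So $f=\lim f_l$ belongs to $\mathcal C$, and its minimizer is $\vartheta=\lim x_l$. In particular $\|\vartheta-x_l\|\ge t_l$. Since $\|f-f_{l+1}\|_\infty\le1/n_l$, we have $\mathrm{KL}(P_f^{n_l},P_{f_{l+1}}^{n_l})\le C/n_l$. Therefore

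$$P_f\big(n_l^{\rho'}\|\hat\vartheta_{n_l}-\vartheta\|\ge l/2\big)\to1,$$

a contradiction. ∎

## 7. Appendix: A central limit theorem for means with signed weights.

In the following lemma $\Lambda$ is any finite subset of $(0,\rho]$. The weights and $\kappa$ are given by (3.3) and (3.4).

**LEMMA 7.1.** *Let $(W_n)$ satisfy the conditions on $(W_n)$ in (D), or let it satisfy (M1) and $E_nW_nW_n^*\to S$ a.s. Suppose that there are events $\Omega_N$ with $P(\Omega_N)\to1$ such that, for each large $N$, on $\Omega_N$ and for $n\ge N$,*

$$X_n=\sum_{\lambda\in\Lambda}b_\lambda n^{-\lambda}+c_n^{-1}(A^{-1}W_n+M_n)+H_n-H_{n+1}+\xi_n.\tag{7.1}$$

*Here the $b_\lambda$ are nonrandom, and for some null sequence $(\eta_i)$ and all real numbers $t_i$,*

$$
\begin{gathered}
E(1_{\Omega_N}\|H_n\|)=o(n^{1/2+\gamma}),\qquad E(1_{\Omega_N}\|\xi_n\|)=o(n^{-\rho}),\\
E\Big\|\sum_{i=N}^nt_iM_i\Big\|^2\le\sum_{i=N}^nt_i^2\eta_i.
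\end{gathered}\tag{7.2}
$$

*Then $n^\rho\sum_{i\le n}w_{n,i}X_i\xrightarrow{\mathcal D}N(0,\kappa c^{-2}A^{-1}SA^{-1})$.*

*Proof. First part: The weights.* Let $\Lambda_0=\Lambda\cup\{0\}$ and $x_\lambda=\rho-\lambda$. We can write

$$n^\rho w_{n,i}=i^{-1/2-\gamma}\omega_n(i/n),\qquad\omega_n(t)=\sum_{\lambda\in\Lambda_0}\theta_{n,\lambda}t^{x_\lambda}.\tag{7.3}$$

Conditions (3.3) become $\Gamma_n\theta_n=e_0$, where $e_0$ is the unit vector belonging to $\lambda=0$ and

$$\Gamma_n(\lambda,\mu)=\sum_{i\le n}i^{-1}(i/n)^{x_\lambda+x_\mu}.$$

This Gram matrix is positive definite for $n>\#\Lambda$, since a nontrivial combination of $\#\Lambda+1$ distinct powers has at most $\#\Lambda$ positive zeros. Its entries converge to $1/(x_\lambda+x_\mu)$. The only exception is $\Gamma_n(\rho,\rho)\sim\log n$, present if $\rho\in\Lambda$.

Let $\Gamma$ be the invertible Cauchy matrix $(1/(x_\lambda+x_\mu))$ indexed by $\Lambda_0\setminus\{\rho\}$. Taking the Schur complement shows that $\theta_{n,\rho}=O(1/\log n)$ if this coefficient is present, and that the other coefficients converge to $\theta=\Gamma^{-1}e_0$. By Cauchy's determinant formula,

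$$\sum_{i\le n}\frac{\omega_n(i/n)^2}{i}=\theta_{n,0}\longrightarrow(\Gamma^{-1})_{00}=2x_0\prod_{\lambda\in\Lambda\setminus\{\rho\}}\Big(\frac{x_0+x_\lambda}{x_0-x_\lambda}\Big)^2=\kappa.\tag{7.4}$$

Let $x$ be the smallest positive $x_\lambda$, and put $\bar\omega_{n,i}=(i/n)^x+1/\log n$. Then

$$n^\rho|w_{n,i}|\le Ci^{-1/2-\gamma}\bar\omega_{n,i},\qquad n^\rho|w_{n,i}-w_{n,i-1}|\le Ci^{-3/2-\gamma}\bar\omega_{n,i}\quad(i\ge2).$$

The numbers $\bar\omega_{n,i}$ are bounded and tend to zero for fixed $i$, and $\sum_{i\le n}\bar\omega_{n,i}/i=O(1)$. By the Toeplitz lemma,

$$\sum_{i\le n}\bar\omega_{n,i}\,\epsilon_i/i\to0\quad\text{for every null sequence }(\epsilon_i).\tag{7.5}$$

*Second part: The remainders.* Multiply (7.1) by the normalized weights and sum. The power sum drops out by (3.3). The indices $i<N$ contribute $o(1)$, since $n^\rho w_{n,i}\to0$ for fixed $i$.

Because $1/2+\gamma+\rho=1$, (7.2) and (7.5) show that the $\xi_i$ contribute $o(1)$ in $L^1(\Omega_N)$ and that the $M_i$ contribute $o(1)$ in $L^2$. Summation by parts gives

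$$\sum_{i=N}^nw_{n,i}(H_i-H_{i+1})=w_{n,N}H_N-w_{n,n}H_{n+1}+\sum_{i=N+1}^n(w_{n,i}-w_{n,i-1})H_i.$$

After multiplication by $n^\rho$, this also tends to zero in probability on $\Omega_N$, by (7.2) and (7.5). As $P(\Omega_N)\to1$, we conclude that

$$n^\rho\sum_{i\le n}w_{n,i}X_i=c^{-1}A^{-1}\sum_{i\le n}\frac{\omega_n(i/n)}{\sqrt i}\,W_i+o_P(1).\tag{7.6}$$

*Third part: The limit law.* In the martingale case, (7.4) and (7.5) show that the sum of the conditional covariances in the sum on the right of (7.6) tends to $\kappa S$ a.s. The sum of the fourth moments is at most $C\sum_i\bar\omega_{n,i}i^{-2}\to0$. The martingale central limit theorem [9, Corollary 3.1] and the Cramér–Wold device give the limit $N(0,\kappa S)$.

Under (D), put $\omega(t)=\sum_{\lambda\in\Lambda_0\setminus\{\rho\}}\theta_\lambda t^{x_\lambda}$. Then $\int_0^1\omega(t)^2t^{-1}dt=\kappa$, and

$$\sum_{i\le n}(\omega_n-\omega)^2(i/n)/i\to0,$$

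the coefficient $\theta_{n,\rho}$ contributing $O(1/\log n)$. By (6.11) we may thus replace $\omega_n$ by $\omega$. Again by (6.11), the indices $i\le\eta n$ contribute $O(\eta^x)$ in $L^2$. On $[\eta,1]$ the function $\omega(t)t^{-1/2}$ may be replaced by a step function with arbitrarily small error in $L^2$. For step functions, convergence follows from that of the finite-dimensional distributions. The limit is

$$\int_0^1\omega(t)t^{-1/2}\,dB(t)\sim N(0,\kappa S).$$

Together with (7.6), this proves the lemma. ∎
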